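\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\mh}{\hat{m}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\lead}[1]{\medskip\noindent{\bf #1}}

\title{Necessary and Sufficient Conditions for Regression Estimation
from Individual Stable Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the classes $\F$ of Borel functions on $\R^d$ for which a
regression function $m\in\F$ can be estimated consistently from every
individual stable sequence $(x_1,y_1),(x_2,y_2),\ldots$. The limiting
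distribution $\mu$ of the $x_i$ is arbitrary and unknown, and neither the
$y_i$ nor the members of $\F$ need be bounded. The criterion involves no
measures. It compares the values that a sequence in $\F$ takes at a point
with the values it takes nearby, and for $d=1$ it requires that the two
be in conflict at only countably many points. One form of the criterion
is necessary and sufficient for consistency in $\mu$-measure, and another
for consistency $\mu$-almost everywhere. A single scheme attains both,
and after truncation it is $L_2$ consistent for bounded responses.

It follows that the known bound on the variation of $m$ assumed by
Morvai, Kulkarni and Nobel can be replaced, in every dimension, by any
known bound on the number of oscillations of each size. For bounded
classes that contain the constants and are invariant under increasing
changes of the coordinates, such a bound is also necessary.
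\end{abstract}

\section{Introduction}

An individual sequence is a fixed list of observations to which no
probabilistic model is attached. Such sequences have long been studied in
data compression (cf.\ Ziv \cite{Ziv}). In statistics they allow one to
ask how much can be inferred from the convergence of sample averages
alone, when nothing is known about its speed or its cause.

Morvai, Kulkarni and Nobel \cite{MKN}, following their work on densities
\cite{NMK}, studied this question for regression. They call a sequence of
real pairs $(x_i,y_i)$ stable if the frequencies of the $x_i$ in intervals
converge to those of a distribution $\mu$, and the corresponding averages
of the $y_i$ converge to the integrals of a function $m$. Their main
theorem gives $L_2(\mu)$ consistent estimates of $m$ when the $y_i$ are
bounded and a bound on the variation of $m$ on each interval $(-i,i]$ is
known. They also show that it is not enough to know that the variation is
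finite. These results leave open what prior knowledge of $m$ is really
needed.

In this paper we answer that question, for covariates of any dimension.
Prior knowledge is represented by an arbitrary class $\F$ of Borel
functions. We give a condition on the graphs of the members of $\F$ that
holds if and only if estimation in $\mu$-measure is possible, and a
companion condition for $\mu$-almost everywhere estimation. Both can be
checked directly in examples. The first holds under a known bound on the
$p$-variation or the Hardy--Krause variation. The second holds for all
monotone functions on the line, but fails for the classes of \cite{MKN}.
We also find exactly when the assumption of bounded responses can be
removed from the $L_2$ result of \cite{MKN}.

Most related work concerns stochastic data. Yakowitz, Gy\"orfi, Kieffer
and Morvai \cite{YGKM} obtained pointwise consistent estimates from
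ergodic processes with covariates in $\R^d$, given a Lipschitz constant
for $m$. Nobel \cite{Nobel} proved that no procedure is consistent for all
ergodic processes. Nobel and Adams \cite{NA} estimate a measurable
function from ergodic samples by placing conditions instead on the noise
and on $\mu$. The uniform laws of large numbers of Adams and Nobel
\cite{AN} and van Handel \cite{vH} justify least squares estimation from
ergodic data over Vapnik--Chervonenkis and related classes. They have no
counterpart for stable sequences, where even a class of two functions may
fail to be estimable (Remark~5). Hanneke \cite{Han} and Blanchard and
Jaillet \cite{BJ} characterize the covariate processes under which
learning is possible with no restriction on the target. Their criterion
of success is average prediction loss along the sequence, which does not
require the recovery of $m$.

Several of our tools have earlier sources. The use of stopping times to
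select a resolution, and the splicing of stable sequences, come from
\cite{MKN,NMK}. Martingale convergence of cell averages is used in
\cite{YGKM}. Our conditions can be phrased in terms of $\Gamma$-limits
\cite{DalMaso}; convergence of graphs was applied to a different
regression problem by Pflug and Wets \cite{PW}. Lemma~\ref{ekr} is a
multivariate form of a theorem of Erd\H{o}s, Kestelman and Rogers
\cite{EKR} (see also \cite{Krz}), and Lemma~\ref{perfect} is a perfect set
argument of the kind found in \cite{EKM,Feng}. Both lemmas are proved in
full below.

Section~2 defines stability in $\R^d$, and Section~3 contains the
conditions, the estimates and the results. The proofs occupy
Sections~4--6.

\section{The Deterministic Setting}

The coordinates of $x\in\R^d$ are written $x^1,\ldots,x^d$, and distances
are measured in the maximum norm. A {\em box} is a product of $d$
intervals of any type; single points and unbounded intervals are allowed.
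Let $\mu$ be a Borel probability measure on $\R^d$, let $m:\R^d\to\R$ be a
$\mu$-integrable Borel function, and put $\nu(A)=\int_A m\,d\mu$. Given
$\bx=(x_1,x_2,\ldots)$ in $\R^d$ and $\by=(y_1,y_2,\ldots)$ in $\R$, put
\[
\hmu_n(A)=\frac1n\sum_{i=1}^n I\{x_i\in A\},\qquad
\hnu_n(A)=\frac1n\sum_{i=1}^n y_iI\{x_i\in A\}.
\]
The pair $(\bx,\by)$ is {\em stable}, with limiting distribution $\mu$ and
limiting regression $m$, if
\begin{equation}\label{stable}
\hmu_n(A)\to\mu(A)\quad\mbox{and}\quad\hnu_n(A)\to\nu(A)
\end{equation}
for every box $A$ that is bounded above in each coordinate. We then write
$(\bx,\by)\in\Omega(\mu,m)$. Placing finitely many pairs in front of a
member of $\Omega(\mu,m)$ gives another member.

\lead{Remark 1.} When $d=1$, additivity reduces (\ref{stable}) to the sets
$(-\infty,t]$ and $\{t\}$, so the definition is that of \cite{MKN}. It
gives no control of $n^{-1}\sum_{i\le n}|y_i|$, and the convergence is not
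assumed to be uniform in $A$.

\medskip
A {\em procedure} $\Phi=\{\phi_n\}$ assigns to the first $n$ pairs a Borel
function $\phi_n:\R^d\to\R$. Its dependence on the data may be arbitrary.
It is {\em consistent in measure for} $\F$ if $\phi_n\to m$ in
$\mu$-measure whenever $m\in\F$, $\mu$ is a distribution for which $m$ is
integrable, and $(\bx,\by)\in\Omega(\mu,m)$. {\em Almost everywhere
consistency} and {\em $L_2$ consistency} are defined in the same way, with
$\phi_n\to m$ $\mu$-a.e.\ and $\int(\phi_n-m)^2d\mu\to0$, respectively.

The following standard fact supplies stable sequences.

\begin{prop}\label{erg}
Let $\{(X_i,Y_i)\}$ be a stationary ergodic process in $\R^d\times\R$ with
$E|Y_1|<\infty$. Let $\mu$ be the law of $X_1$ and $m(x)=E(Y_1|X_1=x)$.
With probability one, (\ref{stable}) holds uniformly over all boxes.
\end{prop}

\noindent{\bf Proof:} Let $\rho(A)=E[(1+|Y_1|)I\{X_1\in A\}]$ and fix an
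integer $q\ge1$. Partition each axis into finitely many points and open
intervals, each open interval having mass less than $1/q$ under the
corresponding marginal of $\rho$. Every box lies between two unions of
cells of the product partition whose difference has $\rho$-measure at
most $2d/q$. Apply the ergodic theorem to $I\{X_i\in C\}$,
$Y_iI\{X_i\in C\}$ and $|Y_i|I\{X_i\in C\}$ for each cell $C$. It follows
that, almost surely, the largest error in (\ref{stable}) over all boxes
has upper limit at most $4d/q$. Now let $q\to\infty$. $\Box$

\section{Statement of Principal Results}

A {\em flat} is a set $L=\{z\in\R^d: z^j=c_j\mbox{ for }j\notin J\}$,
where $J$ is a nonempty subset of $\{1,\ldots,d\}$. The coordinates in $J$
are {\em free}, and a {\em free hyperplane} of $L$ is a set
$\{z\in L:z^j=t\}$ with $j\in J$. A subset of $L$ is {\em thin in $L$} if
it is covered by countably many free hyperplanes. When $d=1$ the only flat
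is $\R$, and thin means countable.

Let $m$ and $\bff=(f_1,f_2,\ldots)$ be Borel functions on $\R^d$. We say
that $\bff$ {\em straddles $m$ at $x\in L$ along $L$} if, for every
$\delta>0$ and all sufficiently large $k$, there are $u,u'\in L$ at
distance less than $\delta$ from $x$ such that
\begin{equation}\label{straddle}
f_k(u)<m(x)+\delta\quad\mbox{and}\quad f_k(u')>m(x)-\delta .
\end{equation}
Thus a suitably weighted local average of $f_k$ imitates $m(x)$. Let
$S_L(\bff,m)$ be the set of such $x$. The points at which this imitation
conflicts with the actual values $f_k(x)$ form the sets
\begin{align*}
D_L(\bff,m)&=\{x\in S_L(\bff,m):\ \liminf_{k}|f_k(x)-m(x)|>0\},\\
D^*_L(\bff,m)&=\{x\in S_L(\bff,m):\ \limsup_{k}|f_k(x)-m(x)|>0\}.
\end{align*}
All three sets are Borel. Indeed, it suffices to take
$\delta=1,1/2,1/3,\ldots$, and the infimum and supremum of $f_k$ over an
open ball of fixed radius in $L$ are semicontinuous functions of its
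center. For a class $\F$ of real-valued Borel functions on $\R^d$,
consider two conditions.

\begin{itemize}
\item[(T)] $D_L(\bff,m)$ is thin in $L$ for every flat $L$ and all
$m,f_1,f_2,\ldots\in\F$.
\item[(T$^*$)] $D^*_L(\bff,m)$ is thin in $L$ for every flat $L$ and all
$m,f_1,f_2,\ldots\in\F$.
\end{itemize}
The functions $f_k$ need not be distinct. Clearly (T$^*$) implies (T).

We now define the estimates. Let $G_k$ consist of the integer multiples of
$2^{-k}$ in $[-k,k]$ together with all coordinates of $x_1,\ldots,x_k$.
Partition $\R$ into the points of $G_k$ and the open intervals that
remain, and let $\pi_k$ be the $d$-fold product of this partition. Write
$\pi_k[x]$ for the cell containing $x$. Call a function $f$ {\em
$(k,n)$-compatible} if
\begin{equation}\label{compat}
\inf_A f-\frac1k\ \le\ \frac{\hnu_n(A)}{\hmu_n(A)}\ \le\ \sup_A f+\frac1k
\end{equation}
for every bounded cell $A\in\pi_1\cup\cdots\cup\pi_k$ with
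$\hmu_n(A)\ge1/k$. Put $\tau_0=0$, $\mh_0=0$, and for $k\ge1$ let
\[
\tau_k=\min\{n>\tau_{k-1}:\mbox{ some $f\in\F$ is $(k,n)$-compatible}\}.
\]
Let $\mh_k$ be a $(k,\tau_k)$-compatible member of $\F$, selected from the
compatible ones by any fixed rule. Lemma~\ref{finite} shows that $\tau_k$
is finite when the limiting regression lies in $\F$. Since $\tau_k\ge k$,
the first $\tau_k$ pairs determine $\mh_k$. The estimate at sample size
$n$ is
\[
\tm_n=\mh_{\kappa_n},\qquad \kappa_n=\max\{k\ge0:\tau_k\le n\}.
\]
Finally, let $\bar m_n$ be $\tm_n$ truncated to the range $[-M_n,M_n]$,
where $M_n=\max_{i\le n}|y_i|$.

\begin{thm}\label{pos}
Let $\F$ be any class of real-valued Borel functions on $\R^d$, let
$m\in\F$, and let $(\bx,\by)\in\Omega(\mu,m)$.
\begin{itemize}
\item[(a)] If $\F$ satisfies {\rm (T)}, then $\tm_n\to m$ in
$\mu$-measure. If in addition $\by$ is bounded, then
$\int|\bar m_n-m|^p\,d\mu\to0$ for every $1\le p<\infty$.
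\item[(b)] If $\F$ satisfies {\rm (T$^*$)}, then $\tm_n\to m$
$\mu$-almost everywhere.
\end{itemize}
\end{thm}

Proposition~\ref{erg} transfers the theorem to stochastic data.

\begin{cor}
Let $\{(X_i,Y_i)\}$ be stationary and ergodic with $E|Y_1|<\infty$, and
suppose that a version $m$ of its regression function lies in $\F$. Then
the conclusions of Theorem~\ref{pos} hold for almost every sample path.
\end{cor}

Neither condition can be weakened. Say that $\F$ has {\em locally bounded
oscillation} if $\sup_{f\in\F}\sup_{u,u'\in B}|f(u)-f(u')|<\infty$ for
every bounded set $B$. Uniformly bounded classes have this property, as do
the classes of \cite{MKN}.

\begin{thm}\label{neg}
Let $\F$ be any class of real-valued Borel functions on $\R^d$.
\begin{itemize}
\item[(a)] If {\rm (T)} fails, no procedure is consistent in measure for
$\F$.
\item[(b)] If {\rm (T$^*$)} fails, no procedure is almost everywhere
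consistent for $\F$.
\item[(c)] If $\F$ has locally bounded oscillation, then (a) and (b)
remain true when consistency is required only for stable sequences in
which $\bx$ is bounded and $\by$ takes at most two values. These values
can be taken to be $0$ and $1$ if the members of $\F$ map into $[0,1]$.
\end{itemize}
\end{thm}

The two theorems combine as follows.

\begin{cor}
A procedure consistent in measure for $\F$ exists if and only if {\rm (T)}
holds. An almost everywhere consistent procedure exists if and only if
{\rm (T$^*$)} holds. If $\F$ has locally bounded oscillation, a procedure
that is $L_2$ consistent for $\F$ on all stable sequences with bounded
responses exists if and only if {\rm (T)} holds.
\end{cor}

\lead{Remark 2.} If any procedure is consistent for $\F$ in measure or
almost everywhere, then so is $\tm_n$. Also, since the conditions involve
only countably many functions at a time, $\F$ is estimable in either sense
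as soon as each of its countable subclasses is. The price of this
generality is a search over $\F$; we make no claim that $\tm_n$ is as easy
to compute as the histogram of \cite{MKN}. Note too that
Theorem~\ref{neg} exploits the freedom to choose $\mu$, whereas the
negative result of \cite{MKN} uses only the uniform distribution.

\medskip
The next result identifies the weakest assumption of variation type. For
$\epsilon>0$ and $i\ge1$, let $N(f:\epsilon,i)$ be the supremum of the
integers $q\ge0$ for which there are $q$ closed segments
$[z_l,z_l']\subseteq(-i,i)^d$ with the following properties: they are all
parallel to the same coordinate axis, their projections on that axis are
pairwise disjoint, and $|f(z_l)-f(z_l')|>\epsilon$ for each $l$.

\begin{thm}\label{osc}
Let $\F$ be a class of real-valued Borel functions on $\R^d$.
\begin{itemize}
\item[(a)] Condition {\rm (T)} holds if
\begin{equation}\label{N}
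\sup_{f\in\F}N(f:\epsilon,i)<\infty\quad
\mbox{for all $\epsilon>0$ and $i\ge1$.}
\end{equation}
\item[(b)] Suppose that the members of $\F$ map into $[0,1]$, that $\F$
contains all constants in $[0,1]$, and that
$f(h_1(x^1),\ldots,h_d(x^d))$ belongs to $\F$ whenever $f\in\F$ and
$h_1,\ldots,h_d$ are increasing homeomorphisms of $\R$. Then {\rm (T)} is
equivalent to (\ref{N}).
\end{itemize}
\end{thm}

\lead{Remark 3.} Let $d=1$ and let $\psi$ be increasing with $\psi(0)=0$
and $\psi(t)>0$ for $t>0$. If $\sum_l\psi(|f(t_l)-f(t_{l-1})|)\le\alpha(i)$
for all increasing finite sequences in $(-i,i]$, then
$N(f:\epsilon,i)\le\alpha(i)/\psi(\epsilon)$. The choice $\psi(t)=t$ is the
assumption of \cite{MKN}, and $\psi(t)=t^p$ gives $p$-variation. For $d=1$,
conditions like (\ref{N}) are familiar from extensions of Helly's
selection theorem \cite{Fra,Chi}. In any dimension,
$\epsilon N(f:\epsilon,i)$ is at most the Hardy--Krause variation of $f$
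on $[-i,i]^d$. Indeed, the increment of $f$ along a segment is a signed sum
of mixed differences over boxes in the faces of the cube through the anchor
vertex, and segments with disjoint projections give disjoint boxes.

\lead{Remark 4.} If $\F$ is equicontinuous at each point, the sets $D_L^*$
are empty and (T$^*$) holds. This covers the Lipschitz classes of
\cite{YGKM}. The class of all monotone functions on $\R$, with no bound on
their size, also satisfies (T$^*$). To see this, let $S=S_\R(\bff,m)$. All
but countably many $x\in S$ are continuity points of $m$ and limits of
points of $S$ from both sides. Fix such an $x$ and $\delta>0$. Straddling at
nearby points of $S$ shows that, for large $k$, $f_k$ is below
$m(x)+\delta$ somewhere on each side of $x$. By monotonicity
$f_k(x)<m(x)+\delta$. Likewise $f_k(x)>m(x)-\delta$ for large $k$.

\lead{Remark 5.} Very small classes can fail (T). If $m=1$ and every $f_k$
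is the indicator of the rationals, then $D_\R(\bff,m)$ is the set of
irrationals. For a smooth example in the plane, let
$\Lambda(t)=1/(1+e^{-t})$, $m=\Lambda(0)$ and
$f_k(x)=\Lambda(1+k(x^1+x^2))$. Then $D_{\R^2}(\bff,m)$ contains the line
$x^1+x^2=0$, which is not thin. Hence neither the logistic model with two
covariates nor the class of coordinatewise increasing functions from
$\R^2$ to $[0,1]$ can be estimated from stable sequences.

\medskip
Finally we return to the classes of \cite{MKN}. For a non-decreasing
$\alpha:\N\to(0,\infty)$, let $\F(\alpha)$ consist of the bounded Borel
functions on $\R$ whose total variation on $(-i,i]$ is less than
$\alpha(i)$ for all $i\ge1$.

\begin{cor}\label{bv}
For every $\alpha$ the following hold.
\begin{itemize}
\item[(a)] The estimates $\tm_n$ are consistent in measure for
$\F(\alpha)$, with no bound on the responses.
\item[(b)] A procedure that is $L_2$ consistent for $\F(\alpha)$ with no
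bound on the responses exists if and only if $\alpha$ is bounded.
\item[(c)] No procedure is almost everywhere consistent for $\F(\alpha)$,
even when $\mu$ is uniform on $[0,1]$ and $y_i\in\{0,1\}$.
\end{itemize}
\end{cor}

\section{Proof of Theorem \ref{pos}}

\begin{lem}\label{finite}
Let $m\in\F$ and $(\bx,\by)\in\Omega(\mu,m)$. Then every $\tau_k$ is
finite, and for each bounded cell $A\in\bigcup_r\pi_r$ with $\mu(A)>0$,
\begin{equation}\label{bracket}
\limsup_{k\to\infty}\ \inf_A\mh_k\ \le\ \frac{\nu(A)}{\mu(A)}\ \le\
\liminf_{k\to\infty}\ \sup_A\mh_k .
\end{equation}
\end{lem}

\noindent{\bf Proof:} Fix $k$ and a bounded cell $A$ of
$\pi_1\cup\cdots\cup\pi_k$. If $\mu(A)=0$, then $\hmu_n(A)<1/k$ for large
$n$. If $\mu(A)>0$, then $\hnu_n(A)/\hmu_n(A)$ tends to $\nu(A)/\mu(A)$,
which lies between $\inf_Am$ and $\sup_Am$. There are finitely many such
cells, so $m$ is $(k,n)$-compatible for all large $n$. By induction
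$\tau_k<\infty$.

Now fix a bounded cell $A$ with $\mu(A)>0$. As $\tau_k\to\infty$, we have
$\hmu_{\tau_k}(A)\ge1/k$ for large $k$. Take $f=\mh_k$ and $n=\tau_k$ in
(\ref{compat}) and let $k\to\infty$ to obtain (\ref{bracket}). $\Box$

\medskip
Two points or subsets of a flat $L$ are {\em separated} if no free
hyperplane meets both. A finite Borel measure on $L$ is {\em diffuse} if
it vanishes on every free hyperplane. We shall use three elementary facts.
A countable union of thin sets is thin. A set that is not thin contains
any finite number of mutually separated points, since these can be chosen
one at a time. An uncountable set of mutually separated points is not
thin.

\begin{lem}\label{ekr}
Let $\rho$ be a diffuse measure on a flat $L$, and let $B_1,B_2,\ldots$ be
Borel subsets of $L$ with $\inf_k\rho(B_k)>0$. Then there are
$k_1<k_2<\cdots$ such that $\bigcap_sB_{k_s}$ is not thin in $L$.
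\end{lem}

\noindent{\bf Proof:} First, every Borel set $C$ with $\rho(C)>0$ contains
two separated compact sets of positive measure. Indeed, the support of the
restriction of $\rho$ to $C$ is not thin, so it contains two separated
points. Small balls about them are separated and meet $C$ in sets of
positive measure, to which we apply inner regularity.

Passing to a subsequence, assume that the indicators of the $B_k$ converge
weakly in $L_2(\rho)$ to a function $g$. Then $\int g\,d\rho>0$, so there
is a compact set $C_\emptyset\subseteq\{g>0\}$ of positive measure. For
each Borel $C\subseteq C_\emptyset$ with $\rho(C)>0$,
\begin{equation}\label{weak}
\rho(C\cap B_k)\to\int_Cg\,d\rho>0 .
\end{equation}
Put $k_0=0$. Suppose that compact sets $C_w\subseteq C_\emptyset$ of
positive measure have been defined for the binary words $w$ of length
$s-1$. By (\ref{weak}) there is $k_s>k_{s-1}$ with
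$\rho(C_w\cap B_{k_s})>0$ for all these words. Let $C_{w0}$ and $C_{w1}$ be
separated compact subsets of $C_w\cap B_{k_s}$ of positive measure.

For each infinite binary sequence choose a point in the intersection of
the nested compact sets indexed by its prefixes. This gives uncountably
many mutually separated points of $\bigcap_sB_{k_s}$. $\Box$

\lead{Proof of Theorem \ref{pos}:} By Lemma~\ref{finite},
$\kappa_n\to\infty$, so for the assertions about $\tm_n$ it suffices to
consider the sequence $\bff=(\mh_1,\mh_2,\ldots)$ in $\F$.

Let $G=\bigcup_kG_k$, a countable set. For each of the countably many flats
$L$ whose fixed coordinates have values in $G$ (including $L=\R^d$), put
\[
E_L=\{x\in L:\ x^j\notin G\mbox{ for every free coordinate }j\}.
\]
These Borel sets and the countable set $G^d$ partition $\R^d$. Let
$\rho_L$ be the restriction of $\mu$ to $E_L$. We claim that $\rho_L$ is
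diffuse on $L$. Consider a free hyperplane $H=\{z\in L:z^j=t\}$. If
$t\in G$, then $H$ misses $E_L$. If $t\notin G$, then no $x_i$ lies in $H$.
By (\ref{stable}) every bounded box in $H$ is then $\mu$-null, and so
$\mu(H)=0$. This proves the claim.

The finite partitions $\pi_r$ are nested and generate the Borel sets. By
the martingale convergence theorem, $\mu$-almost every $x$ satisfies
\begin{equation}\label{mart}
\mu(\pi_r[x])>0\ \mbox{ for all $r$},\qquad
\frac{\nu(\pi_r[x])}{\mu(\pi_r[x])}\to m(x).
\end{equation}
Fix such an $x$. If $x\in G^d$, then $\pi_r[x]=\{x\}$ for large $r$, and
(\ref{bracket}) gives $\mh_k(x)\to m(x)$. Suppose instead that $x\in E_L$,
and let $\delta>0$. For large $r$ the cell $A=\pi_r[x]$ is contained in
$L$, has diameter less than $\delta$, and satisfies
$|\nu(A)/\mu(A)-m(x)|<\delta$ by (\ref{mart}). Then (\ref{bracket})
provides, for all large $k$, points $u,u'\in A$ for which (\ref{straddle})
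holds with $f_k=\mh_k$. Therefore
\begin{equation}\label{aeS}
\rho_L\bigl(L\setminus S_L(\bff,m)\bigr)=0 .
\end{equation}

Under (T$^*$) the set $D_L^*(\bff,m)$ is thin, hence $\rho_L$-null. By
(\ref{aeS}), $\mh_k\to m$ $\rho_L$-almost everywhere for each $L$. This
proves (b).

Now assume (T), and suppose that $\mh_k$ does not tend to $m$ in
$\rho_L$-measure for some $L$. By (\ref{aeS}) there is $\epsilon>0$ such
that the sets
\[
B_k=\{x\in S_L(\bff,m):|\mh_k(x)-m(x)|>\epsilon\}
\]
have $\rho_L(B_k)\ge\epsilon$ for infinitely many $k$. Lemma~\ref{ekr}
gives indices $k_1<k_2<\cdots$ for which $\bigcap_sB_{k_s}$ is not thin.
Straddling is inherited by subsequences, so this intersection is contained
in $D_L((\mh_{k_s})_{s\ge1},m)$, contrary to (T). Thus $\mh_k\to m$ in
measure on $G^d$ and on each $E_L$. As $\mu$ is finite and there are
countably many of these sets, $\mh_k\to m$ in $\mu$-measure.

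Finally, let $M=\sup_i|y_i|$ be finite. By (\ref{stable}),
$|\nu(A)|\le M\mu(A)$ for every bounded cell, so $|m|\le M$ almost
everywhere by (\ref{mart}). Hence, almost everywhere,
\[
|\bar m_n-m|\le\min\{\,2M,\ |\tm_n-m|+M-M_n\,\}.
\]
Since $M_n\to M$, bounded convergence completes the proof of (a). $\Box$

\section{Proof of Theorem \ref{neg}}

The plan is to put a distribution $\mu$ on a Cantor set of points where
$f_k$ straddles $m$ but differs from it. We then build distributions close
to $\mu$ under which the averages of $f_k$ imitate those of $m$. Most of
their mass lies at the points $u,u'$ of (\ref{straddle}), but a small part
is spread over the Cantor set. A consistent procedure must eventually
reproduce $f_k$ on this small part as well. Splicing the corresponding
sequences yields a sequence in $\Omega(\mu,m)$ on which the procedure
fails.

\begin{lem}\label{perfect}
A Borel subset $B$ of a flat $L$ that is not thin carries a diffuse
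probability measure.
\end{lem}

\noindent{\bf Proof:} Every nonempty Borel subset of $\R^d$ is a continuous
image of $\N^\N$ (cf.\ Kechris \cite{Kec}, Theorem~13.7). Let
$\chi:\N^\N\to B$ be a continuous surjection. Let $U$ be the union of the
cylinder sets whose images are thin, and let $Z$ be its complement. There
are countably many cylinders, so $\chi(U)$ is thin and $Z\ne\emptyset$.

If a cylinder $V$ meets $Z$, then $\chi(V)$ is not thin, and neither is
$\chi(V\cap Z)\supseteq\chi(V)\setminus\chi(U)$. So $V\cap Z$ contains two
points with separated images. By continuity, $V$ contains two smaller
cylinders that meet $Z$ and have separated images. Iterating from
$V=\N^\N$, we obtain a continuous map from $\{0,1\}^\N$ into $B$ that
sends distinct sequences to separated points. The image of fair coin
tossing under this map is diffuse. $\Box$

\medskip
The next lemma is a general form of the splicing argument of
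\cite{MKN,NMK}. It allows the limiting distribution to change from block
to block, and it requires convergence only on each box separately.

\begin{lem}\label{splice}
Let $\mu,\mu_1,\mu_2,\ldots$ be distributions on $\R^d$ with
$\mu\ll\mu_l$ for all $l$. Let $m\in L_1(\mu)$ and $g_l\in L_1(\mu_l)$ be
Borel functions, put $\nu_l(A)=\int_Ag_l\,d\mu_l$, and assume that
\begin{equation}\label{conv}
\mu_l(A)\to\mu(A)\quad\mbox{and}\quad\nu_l(A)\to\nu(A)
\quad\mbox{for every box $A$.}
\end{equation}
Let $\Phi$ be a procedure such that, for each $l$, $\phi_n\to g_l$ in
$\mu_l$-measure on every sequence in $\Omega(\mu_l,g_l)$. Then there are a
sequence in $\Omega(\mu,m)$ and integers $n_1<n_2<\cdots$ such that, on
this sequence,
\begin{equation}\label{track}
\mu\{x:|\phi_{n_l}(x)-g_l(x)|>1/l\}<4^{-l}\quad\mbox{for all $l$.}
\end{equation}
In particular $\phi_{n_l}-g_l\to0$ $\mu$-almost everywhere. If all the
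$\mu_l$ are concentrated on a Borel set $R$ on which $a\le g_l\le b$, where
$a<b$, then the lemma remains true when only sequences with terms in
$R\times\{a,b\}$ are considered, both in the hypothesis on $\Phi$ and in
the conclusion.
\end{lem}

\noindent{\bf Proof:} Apply Proposition~\ref{erg} to i.i.d.\ pairs with
$X\sim\mu_l$ and $Y=g_l(X)$. For the last assertion of the lemma, take
instead $Y\in\{a,b\}$ with conditional mean $g_l(X)$. We obtain a sequence
$(x_i^{(l)},y_i^{(l)})_{i\ge1}$ in $\Omega(\mu_l,g_l)$ whose averages
converge uniformly over boxes. Hence there is a finite $c_l\ge0$ such
that, for all $r\ge0$ and all boxes $A$,
\begin{equation}\label{disc}
\Bigl|\sum_{i=1}^ry_i^{(l)}I\{x_i^{(l)}\in A\}-r\nu_l(A)\Bigr|
\le c_l+\frac rl ,
\end{equation}
and such that the same bound holds with $1$ and $\mu_l$ in place of
$y_i^{(l)}$ and $\nu_l$.

Let $n_0=0$, and suppose that the first $n_{l-1}$ pairs have been chosen.
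Following them with the whole of the $l$th sequence gives a member of
$\Omega(\mu_l,g_l)$. On it $\phi_n\to g_l$ in $\mu_l$-measure, and
therefore in $\mu$-measure. Choose $n_l>n_{l-1}$ so that the inequality in
(\ref{track}) holds and
\[
n_l\ge l\,(c_1+\cdots+c_{l+1}),
\]
and retain the first $n_l$ pairs. Continuing in this way defines a
sequence that satisfies (\ref{track}). The almost everywhere statement
follows from the Borel--Cantelli lemma.

To check stability, let $l(i)$ be the index of the block containing
position $i$. If $n_l<n\le n_{l+1}$, summing (\ref{disc}) over the blocks
gives
\[
\Bigl|\hnu_n(A)-\frac1n\sum_{i=1}^n\nu_{l(i)}(A)\Bigr|
\ \le\ \frac1l+\frac1n\sum_{i=1}^n\frac1{l(i)} .
\]
As $l(i)\to\infty$, the right side tends to zero, and by (\ref{conv}) the
average on the left tends to $\nu(A)$. Thus $\hnu_n(A)\to\nu(A)$. In the
same way $\hmu_n(A)\to\mu(A)$. $\Box$

\lead{Proof of Theorem \ref{neg}:} We treat (a) and (b) together. Let $L$
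and $m,f_1,f_2,\ldots\in\F$ witness the failure of the condition in
question. Since countable unions of thin sets are thin, there are
$\epsilon>0$ and a Borel set $B\subseteq S_L(\bff,m)$, not thin, such that
each $x\in B$ satisfies
\begin{equation}\label{far}
|f_k(x)-m(x)|>\epsilon
\end{equation}
for infinitely many $k$. In case (a) we may arrange, after shrinking $B$
and discarding finitely many $f_k$, that (\ref{far}) holds for all
$x\in B$ and all $k$.

By Lemma~\ref{perfect}, $B$ carries a diffuse probability measure $\rho$.
By Lusin's theorem there is a compact set $C_\emptyset\subseteq B$ with
$\rho(C_\emptyset)>0$ such that the restriction of $m$ to $C_\emptyset$ is
continuous. Let $M=\max_{C_\emptyset}|m|$. In what follows a ball is an
open ball of $L$. Let $R_\emptyset$ be a ball containing $C_\emptyset$.

\medskip\noindent{\em The Cantor set.}
Suppose that for every binary word $w$ of length $|w|=s$ we have a ball
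$R_w$ and a compact set $C_w\subseteq R_w\cap C_\emptyset$ with
$\rho(C_w)>0$. The support of the restriction of $\rho$ to $C_w$ is not
thin, so it contains three mutually separated points. Choose mutually
separated balls
\[
Q_w,\ R_{w0},\ R_{w1}\ \subseteq\ R_w
\]
centered at these points, with radii at most $2^{-s}$. Let $z_w\in C_w$ be
the center of $Q_w$.

The sequence $\bff$ straddles $m$ at each $z_w$. Note that, under
(\ref{straddle}), some convex combination of $f_k(u)$ and $f_k(u')$ is
within $\delta$ of $m(x)$. Hence there is an integer $K_s$ such that, for
all $k\ge K_s$ and all $w$ of length $s$, some probability measure
$\sigma_{w,k}$ carried by at most two points of $Q_w$ satisfies
\begin{equation}\label{imitate}
\Bigl|\int f_k\,d\sigma_{w,k}-m(z_w)\Bigr|\le2^{-s}.
\end{equation}
Let $v$ be $w0$ or $w1$. The set $C_w\cap R_v$ has positive
$\rho$-measure, and each of its points satisfies (\ref{far}) for some
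$k\ge K_s$. We can therefore choose $k(v)\ge K_s$ and a compact set
$C_v\subseteq C_w\cap R_v$ with $\rho(C_v)>0$ such that
\begin{equation}\label{farv}
|g_v-m|>\epsilon\ \mbox{ on }C_v,\qquad\mbox{where }g_v=f_{k(v)}.
\end{equation}
This completes the inductive step.

The balls $R_w$ with $w$ of a given length are mutually separated.
Moreover, the balls $Q_w$, with $w$ ranging over words of all lengths, are
mutually separated. For if $w$ is a proper prefix of $w'$, then $Q_{w'}$
lies in $R_{w0}$ or $R_{w1}$. If neither word is a prefix of the other,
and $v$ is their longest common prefix, then one of $Q_w,Q_{w'}$ lies in
$R_{v0}$ and the other in $R_{v1}$.

Each infinite binary sequence determines one point, common to the sets
$C_w$ indexed by its prefixes. Let $\mu$ be the law of this point under
fair coin tossing, so that $\mu(C_w)=2^{-|w|}$. Then $m$ is
$\mu$-integrable, and $\mu$-almost every point lies in $C_w$ for
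infinitely many words $w$.

\medskip\noindent{\em The approximating distributions.}
For a word $v$ of length $s+1$ define
\[
\mu_v(A)=(1-\theta_v)\,2^{-s}\sum_{|w|=s}\sigma_{w,k(v)}(A)
+2^{-s}\int_A\frac{d\mu}{1+|g_v|},
\]
where $\theta_v=2^{-s}\int(1+|g_v|)^{-1}d\mu\le2^{-s}$. This is a
probability measure on $R_\emptyset$, with $\mu\ll\mu_v$ and
$g_v\in L_1(\mu_v)$. Put $\nu_v(A)=\int_Ag_v\,d\mu_v$. We claim that, for
every box $A$,
\begin{equation}\label{claim}
\mu_v(A)\to\mu(A)\quad\mbox{and}\quad\nu_v(A)\to\nu(A)
\quad\mbox{as }|v|\to\infty .
\end{equation}

Say that a ball is cut if it meets both $A$ and the complement of $A$. A
cut ball meets one of the at most $2d$ free hyperplanes
$\{z\in L:z^j=t\}$ in which $t$ is an endpoint of the $j$th side of $A$.
By separation, at most $2d$ of all the balls $Q_w$ are cut, and for each
$s$ at most $2d$ of the balls $R_w$ with $|w|=s$ are cut. Put
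\[
\Sigma_s=2^{-s}\sum_{|w|=s}m(z_w)I\{z_w\in A\}.
\]
When $s$ is large, no $Q_w$ with $|w|=s$ is cut. Each such ball then lies
in $A$ if $z_w\in A$, and misses $A$ otherwise. The second term of $\mu_v$
contributes at most $2^{-s}$ in absolute value to $\nu_v(A)$. So
(\ref{imitate}) gives
\[
|\nu_v(A)-\Sigma_s|\le2^{-s}+\theta_vM+2^{-s}\le(M+2)2^{-s}
\quad\mbox{for }|v|=s+1 .
\]
On the other hand, treating the cut and uncut balls $R_w$ separately,
\[
|\Sigma_s-\nu(A)|\le4dM\,2^{-s}
+\max_{|w|=s}\ \sup_{x\in C_w}|m(x)-m(z_w)| .
\]
The right side tends to zero, because $m$ is uniformly continuous on
$C_\emptyset$. This proves the second part of (\ref{claim}). The first part
follows by the same argument with the constant $1$ in place of $g_v$ and
$m$.

\medskip\noindent{\em Conclusion.}
Suppose that $\Phi$ is consistent for $\F$ in either of the two senses.
Then it is consistent in measure. List the nonempty words as
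$v_1,v_2,\ldots$ in order of length, and apply Lemma~\ref{splice} to the
pairs $(\mu_{v_l},g_{v_l})$. We obtain a sequence in $\Omega(\mu,m)$ on
which $\phi_{n_l}-g_{v_l}\to0$ $\mu$-almost everywhere. By (\ref{farv}),
\[
\limsup_{l\to\infty}|\phi_{n_l}(x)-m(x)|\ge\epsilon
\quad\mbox{for $\mu$-almost every $x$.}
\]
This contradicts almost everywhere consistency and proves (b). In case
(a), $|g_v-m|>\epsilon$ on all of $C_\emptyset$ for every $v$, so the last
display holds with $\liminf$ in place of $\limsup$. This contradicts
consistency in measure and proves (a).

For (c), let $W$ bound the oscillation of the members of $\F$ on the set of
points within distance $1$ of $R_\emptyset$. Applying (\ref{straddle}) at
$z_\emptyset$ with $\delta=1$ shows that $|f_k|\le M+1+W$ on $R_\emptyset$
for all large $k$. Each of the finitely many remaining $f_k$ is also
bounded there. Thus all the $g_v$ map $R_\emptyset$ into one interval
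$[a,b]$, and the last assertion of Lemma~\ref{splice} applies with
$R=R_\emptyset$. If the members of $\F$ map into $[0,1]$, take $a=0$ and
$b=1$. $\Box$

\section{Proofs of Theorem \ref{osc} and Corollary \ref{bv}}

\noindent{\bf Proof of Theorem \ref{osc}:} (a) Suppose that
$D_L(\bff,m)$ is not thin. Then for some $\epsilon>0$ and $i\ge1$ the set
\[
\{x\in S_L(\bff,m)\cap(-i,i)^d:\ \liminf_k|f_k(x)-m(x)|>2\epsilon\}
\]
is not thin. Given $q$, choose $q$ mutually separated points in it. Take
$\delta<\epsilon$ so small that the balls in $L$ of radius $\delta$ about
these points are mutually separated and lie in $(-i,i)^d$. For large $k$,
each of the $q$ points $x$ has $|f_k(x)-m(x)|>2\epsilon$, and so by
(\ref{straddle}) its ball contains a point $z$ with
$|f_k(x)-f_k(z)|>\epsilon$.

Move from $x$ to $z$ by changing one free coordinate at a time. The path
stays in the ball, and along one of its segments $f_k$ changes by more
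than $\epsilon/d$. At least $q/d$ of the $q$ segments so obtained are
parallel to the same axis. Their projections on that axis are disjoint,
because the balls are separated. Hence $N(f_k:\epsilon/d,i)\ge q/d$. As
$q$ was arbitrary, (\ref{N}) fails.

(b) Suppose that (\ref{N}) fails for some $\epsilon$ and $i$, and fix an
integer $p>2/\epsilon$. Between any two numbers in $[0,1]$ that differ by
more than $\epsilon$ lies one of the $p$ intervals $[c/p,(c+1)/p]$,
$0\le c<p$. By the pigeonhole principle there are an axis, say the first,
and numbers $0\le a<b\le1$ with the following property. For every $q$
there are $f\in\F$ and $q$ segments parallel to the first axis, with
disjoint projections on it, such that $f\le a$ at one end of each segment
and $f\ge b$ at the other.

Order the segments by their first coordinates. Each other coordinate is
constant on a segment. Color each pair of segments by the signs of the
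differences of these $d-1$ coordinates, later minus earlier. There are
finitely many colors, so by Ramsey's theorem there is a vector
$\eta\in\{-1,0,1\}^d$ with $\eta^1=1$ for which the following holds. For
every $k$ there are $f\in\F$ and $k$ segments as above along which, for
each $j\ge2$, the $j$th coordinate is strictly increasing, constant or
strictly decreasing according as $\eta^j$ is $1$, $0$ or $-1$.

Let $e=(1,0,\ldots,0)$. In every coordinate, the endpoints of these $k$
segments are ordered in the same way as those of the segments
\begin{equation}\label{segments}
\Bigl[\,\frac lk\,\eta,\ \frac lk\,\eta+\frac1{2k}\,e\,\Bigr],
\qquad l=1,\ldots,k .
\end{equation}
Composing $f$ with piecewise linear increasing homeomorphisms of the axes,
we obtain $f_k\in\F$ that is at most $a$ at one end of each segment in
(\ref{segments}) and at least $b$ at the other.

Let $L=\{z:z^j=0\mbox{ whenever }\eta^j=0\}$ and
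$P=\{t\eta:0\le t\le1\}$. The segments (\ref{segments}) lie in $L$, and
every point of $P$ is within $2/k$ of both ends of one of them. Hence
$\bff=(f_k)$ straddles each of the constants $a$ and $b$ along $L$ at every
point of $P$. The uniform distribution $\rho$ on $P$ is diffuse on $L$.
Every real number is at distance at least $(b-a)/2$ from $a$ or from $b$.
So for one of the constants $m\in\{a,b\}$, the sets
\[
B_k=\{x\in P:|f_k(x)-m|\ge(b-a)/2\}
\]
have $\rho(B_k)\ge1/2$ for infinitely many $k$. By Lemma~\ref{ekr},
$D_L(\bff',m)$ is not thin for some subsequence $\bff'$ of $\bff$. As
$m\in\F$, condition (T) fails. $\Box$

\lead{Proof of Corollary \ref{bv}:} For $f\in\F(\alpha)$ we have
$N(f:\epsilon,i)\le\alpha(i)/\epsilon$, so (a) follows from
Theorems~\ref{osc} and~\ref{pos}.

For (b), suppose first that $\alpha\le c$. Then $\tm_n-m$ has oscillation
at most $2c$ on $\R$. By (a), for large $n$ it is less than $1$ in absolute
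value at some point, and hence at most $2c+1$ in absolute value
everywhere. Bounded convergence gives $\int(\tm_n-m)^2d\mu\to0$.

Suppose next that $\alpha$ is unbounded. Choose positive integers
$i_1<i_2<\cdots$ with $\alpha(i_l)>2^{l+1}$. The functions
$g_l(x)=2^{l/2}I\{x=i_l\}$ and $m=0$ lie in $\F(\alpha)$. Let $\mu$ put mass
$2^{-l}$ at $i_l$, and take $\mu_l=\mu$. Since
$\int|g_l|\,d\mu=2^{-l/2}$, condition (\ref{conv}) holds. If $\Phi$ were
$L_2$ consistent, Lemma~\ref{splice} would give a sequence in
$\Omega(\mu,0)$ satisfying (\ref{track}). Because $\mu(\{i_l\})>4^{-l}$,
this forces $\phi_{n_l}(i_l)\ge2^{l/2}-1$. Then
$\int\phi_{n_l}^2\,d\mu\ge(1-2^{-l/2})^2\to1$, a contradiction.

For (c), let $\mu_l=\mu$ be uniform on $[0,1]$ and let $m=0$. Choose
$0<c\le1$ with $2c<\alpha(1)$. List the dyadic subintervals of $(0,1]$ as
$A_1,A_2,\ldots$, and put $g_l(x)=cI\{x\in A_l\}$. These functions lie in
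$\F(\alpha)$, and (\ref{conv}) holds because the lengths of the $A_l$ tend
to zero. If $\Phi$ were almost everywhere consistent for this $\mu$ and
binary responses, Lemma~\ref{splice} would give a sequence in
$\Omega(\mu,0)$, with binary responses, on which $\phi_{n_l}-g_l\to0$
almost everywhere. Each point of $(0,1]$ lies in infinitely many $A_l$, so
$\limsup_n\phi_n\ge c$ almost everywhere, a contradiction. $\Box$

\end{document}
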